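# Finite Population Treatment Effect Heterogeneity: Optimal Estimation from Fewer Subjects than Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning which members of a population benefit from a treatment requires, in general, at least as many experimental subjects as covariates. We show that learning how the benefit is distributed requires fewer, for every covariate matrix. In a finite population with $d$ covariates and arbitrary bounded potential outcomes, we estimate the distribution of the best linear fit to the individual treatment effects, and the value of policies based on that fit, to accuracy $\epsilon$ from $O(d/(\epsilon^2\log d))$ subjects. For the distribution, no adaptive experiment does better. When the fit is bounded, the saving is polynomial in $d$, and we find the exact limiting minimax risk: in the worst case, an experiment on $d^\gamma$ subjects reveals the moments of order below $1/(1-\gamma)$ and nothing more. For covariates with a known sub-Gaussian distribution, the same method needs $O(\sqrt d/\epsilon^2)$ subjects.

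## 1 Introduction

An experimenter with many covariates and few subjects often has to decide whether personalizing a treatment is worth a larger study. The average treatment effect does not settle this. The individual treatment effects (ITEs) do, but they are expensive to estimate.

Addanki et al. [2] and Ghadiri et al. [1] study this cost in the *partial observation* setting, where covariates are known for a whole finite population and only a subset is enrolled. Ghadiri et al. approximate the best linear fit to the ITE vector without any outcome model. With $m$ subjects and $d$ covariates, their additive squared error per unit is of order $d/m$. Some such restriction is unavoidable: if the covariates indicate $d$ equal strata and $m=o(d)$, most strata are never visited.

We ask what can be learned about the same fit below this threshold. Its variance can be estimated from about $\sqrt d$ observations in random design regression [5, 6]. So can the value of the best policy, under Gaussian or sub-Gaussian-type assumptions on the covariates [7, 8]. The main contribution of this work is an optimal answer with no assumption on the covariates and no model for the outcomes.

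### 1.1 Problem Statement: Finite Population Heterogeneity Estimation

There are $n$ units, with a known covariate matrix $\mathbf X\in\mathbb R^{n\times d}$ of rank $d\ge2$. The potential outcomes $\mathbf y^{(1)},\mathbf y^{(0)}\in[-B,B]^n$ are fixed, and $B$ is known. The ITE vector is $\mathbf t=\mathbf y^{(1)}-\mathbf y^{(0)}$. Let $\mathbf P$ be the orthogonal projection onto the column span of $\mathbf X$. We call $\mathbf g=\mathbf P\mathbf t$ the vector of *fitted effects*. It is the benchmark of [1] and the systematic effect variation of Ding, Feller and Miratrix [3].

Our targets are the empirical distribution $\nu_{\mathbf g}$ of the entries of $\mathbf g$ (the sorted effects of [4]), and the quantities
$$\Psi_\varphi=\frac1n\sum_{i=1}^n\varphi(g_i),\qquad V_\psi=\frac1n\sum_{i=1}^n t_i\,\psi(g_i).$$
The main example is $\varphi(u)=u_+=\max\{u,0\}$. If the effects are linear in the covariates, $\Psi_{u_+}$ is the gain of the optimal policy over treating nobody. With no linearity assumption, $V_\psi$ is the true gain from treating each unit $i$ with probability $\psi(g_i)$.

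An algorithm observes at most one potential outcome per unit. It may select units and arms adaptively, using earlier outcomes. It has *budget* $m$ if it observes at most $m$ units in expectation on every population under consideration.

### 1.2 Our Contributions

Our finite population upper bounds use uniform enrollment and a fair coin for treatment. Our lower bounds hold for all adaptive algorithms. Throughout, $c$ and $C$ are positive absolute constants.

#### 1.2.1 Arbitrary Populations

**Theorem 1** (Model-Free Upper Bound). *Let $1\le m\le n$ and*
$$\epsilon_m=\sqrt{\frac{d}{m\log d}}+\sqrt{\frac dn}.$$
*For every $\mathbf X$ there are estimators with budget $m$ such that, for all outcomes bounded by $B$:*

*(a) If $\varphi$ is 1-Lipschitz, then $\mathbb E(\widehat\Psi_\varphi-\Psi_\varphi)^2\le CB^2\epsilon_m^2$.*

*(b) If $m\le d^{6/5}$, then $\mathbb E\,W_1(\widehat\nu,\nu_{\mathbf g})\le CB\epsilon_m$, where $W_1$ is the Wasserstein distance.*

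*(c) If $\psi:\mathbb R\to[0,1]$ is $L$-Lipschitz with $L\ge1/B$, then $\mathbb E(\widehat V_\psi-V_\psi)^2\le CL^2B^4\epsilon_m^2$.*

**Theorem 2** (Model-Free Lower Bound). *Let $d\ge C$, $m\ge1$ and $n\ge C\max\{d,m\log d\}$. There is a matrix $\mathbf X$ such that every algorithm with budget $m$ satisfies*
$$\mathbb E|\widehat\Psi-\Psi_{u_+}|\ge cB\min\Big\{1,\sqrt{\frac d{m\log d}}\Big\}$$
*for some outcomes bounded by $B$.*

Since $u_+$ is 1-Lipschitz, Theorem 2 also applies to the $W_1$ error. In a large population, the worst-case number of subjects needed for a small fixed error $\epsilon B$ is therefore $\Theta(d/(\epsilon^2\log d))$, which is $o(d)$.

Logarithmic savings of this kind are known for Gaussian sequence models [10, 11] and discrete distributions [12, 13]. Koch et al. [9] obtain a logarithmic rate for the optimal policy value in a Gaussian sequence model over covariate cells. In these models each observation concerns a single coordinate. Theorem 1 shows that the saving holds for every least squares problem, where one observation may affect every fitted value.

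#### 1.2.2 Populations with a Bounded Fit

We next suppose $\|\mathbf g\|_\infty\le1$. After rescaling, this covers all populations with linear effects. For continuous $\varphi:[-1,1]\to\mathbb R$, let $E_k(\varphi)$ be the error of its best uniform approximation by a polynomial of degree at most $k$.

**Theorem 3** (Bounded Fit – Upper Bound). *Let $k\ge1$ be an integer, $\eta\in(0,1)$, and $A=16B^2k^4/\eta^2$. Suppose $n\ge Ad$. For every $\mathbf X$ there is an estimator with budget $A\,d^{1-1/k}$ such that, whenever $\|\mathbf g\|_\infty\le1$,*
$$\big(\mathbb E(\widehat\Psi_\varphi-\Psi_\varphi)^2\big)^{1/2}\le E_k(\varphi)+6\eta\|\varphi\|_\infty.$$

Both the exponent and the term $E_k(\varphi)$ are exact.

**Theorem 4** (Bounded Fit – Exact Minimax Risk). *Fix a continuous $\varphi$, integers $k\ge1$ and $p\ge4$, and $\gamma$ with*
$$1-\frac1k<\gamma<1-\frac1{k+1}.$$
*Let $n=d^p$ and $\log^4d\le B\le d^{o(1)}$. Then*
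$$\lim_{d\to\infty}\ \sup_{\mathbf X}\ \inf_{\widehat\Psi}\ \sup_{\mathbf y^{(0)},\mathbf y^{(1)}}\mathbb E|\widehat\Psi-\Psi_\varphi|=E_k(\varphi).$$
*The infimum is over adaptive algorithms with budget $d^\gamma$. The inner supremum is over outcomes bounded by $B$ with $\|\mathbf g\|_\infty\le1$.*

The limiting risk is thus a step function of $\gamma$. For $\varphi=u_+$ it equals $1/4$ when $\gamma<1/2$, and $1/16$ when $1/2<\gamma<3/4$. Since $E_k(u_+)=\Theta(1/k)$ [20], a small fixed accuracy $\epsilon$ costs $d^{1-\Theta(\epsilon)}$ subjects.

The exponent $1-1/k$ also governs the $k$-th power sum of a discrete distribution [16], where it comes from waiting for $k$ samples to collide. That argument does not apply here, because an experimenter can deliberately enroll many units from one stratum. Theorem 4 needs a population in which no choice of subjects helps.

#### 1.2.3 Covariates with a Known Distribution

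To compare with [7, 8], we also consider subjects drawn independently from an infinite population with outcomes bounded by $B$. The law of the covariate vector $\mathbf x$ is known and is normalized so that $\mathbb E\,\mathbf x\mathbf x^\top=\mathbf I$. The fitted effect is $g(\mathbf x)=\langle\mathbf x,\mathbb E[t\mathbf x]\rangle$.

**Theorem 5** (Known Covariate Distribution). *Suppose $\mathbb E\exp(|\langle\mathbf x,\mathbf x'\rangle|/K)\le2$ for independent copies $\mathbf x,\mathbf x'$. For every 1-Lipschitz $\varphi$, there is an estimator of $\mathbb E\varphi(g(\mathbf x))$ with budget $m$ and root mean squared error at most $CB\sqrt{K/m}$. If $\mathbb Ee^{\langle\mathbf a,\mathbf x\rangle}\le e^{\sigma^2\|\mathbf a\|^2/2}$ for all $\mathbf a$, one can take $K=4\sigma^2\sqrt d$.*

Kong, Valiant and Brunskill [7] obtain $\sqrt d$ sample complexity for Gaussian covariates. Lee et al. [8] go beyond Gaussian covariates by estimating moments, at a cost exponential in $1/\epsilon$. Both papers allow more than two arms, which we do not treat. For two arms, Theorem 5 gives $O(\sqrt d/\epsilon^2)$ for every known sub-Gaussian law. This is the order needed merely to detect a signal of size $\epsilon$ in a Gaussian linear model [19].

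### 1.3 Roadmap

Section 2 explains the ideas, and Section 3 collects notation and standard facts. Section 4 proves our main variance bound, Theorem 1(a) and Theorem 3. Section 5 proves Theorems 2 and 4. Appendix A completes Theorem 1, and Appendix B proves Theorem 5.

## 2 Technical Overview

### 2.1 Upper Bounds

We start from the pseudo-outcomes of [1], which are independent and unbiased for the entries of $\mathbf t$. We replace $\varphi$ by a smooth function $f$ and expand $f(g_i)$ in powers of $g_i=\sum_jP_{ij}t_j$. Each power is estimated by products of distinct pseudo-outcomes. Approximation followed by nearly unbiased estimation goes back to [10, 11]; see [14] for moment methods and [15] for Taylor expansions estimated by U-statistics.

When $m<d$, the estimate for any single unit is very noisy, and estimates for different units share the same observations. Our main lemma shows that averaging them still saves a factor $d$ in variance, for every $\mathbf X$. The part of the error of order $r$ is governed by a tensor with $r$ factors, each a row of $\mathbf P$. A factor typically costs $d/m$ in variance. Because $\mathbf P$ is a contraction, one factor can be charged $1/m$ instead. The resulting cost $d^{r-1}/m^r$ explains both the thresholds $d^{1-1/k}$ and the logarithmic saving.

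### 2.2 Lower Bounds

We separate the units whose fitted effects matter from the units that carry information. The former belong to $d$ strata and have zero outcomes. Each of the latter reveals one noisy bit about a random signed sum of $d$ hidden parameters.

For Theorem 2, we show that the acceptance probability of any adaptive test is an entire function of slow growth in each parameter. It therefore cannot detect a rapid oscillation in the prior.

For Theorem 4, changing one parameter at a time would lose in the exponent. We change all parameters together and obtain a martingale. The algorithm could enlarge its increments by selecting a unit aligned with the current state. A union bound over all transcripts shows that this gains only a logarithmic factor. Lower bounds of a similar shape are known for Forrelation in query complexity [17, 18]; our proof does not use them.

## 3 Preliminaries

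**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Euclidean norm of the entries of an array. The $k$-th elementary symmetric polynomial is $e_k$, with $e_0=1$. The leverage scores are $\ell_i=P_{ii}=\sum_jP_{ij}^2$, and they sum to $d$.

**Smoothing.** Let $\kappa$ be the probability density proportional to $(\sin(u/4)/u)^4$. It has a finite second moment. Its Fourier transform $\widehat\kappa$ is a multiple of a fourfold convolution of an interval indicator, so it is nonnegative and supported on $[-1,1]$.

**Lemma 6.** *Let $\varphi$ be $M$-Lipschitz and $\Omega>0$. Then $\varphi_\Omega(x)=\int\varphi(x-u/\Omega)\kappa(u)\,du$ extends to an entire function. On the real line, $|\varphi_\Omega-\varphi|\le CM/\Omega$ and $|\varphi_\Omega^{(s)}|\le M\Omega^{s-1}$ for all $s\ge1$.*

*Proof.* The first bound holds because $\kappa$ has a finite first moment. The derivative $\varphi_\Omega'$ is bounded by $M$ and has spectrum in $[-\Omega,\Omega]$, so it is entire of exponential type at most $\Omega$. Bernstein's inequality [21] states that such a function $h$ satisfies $\sup_{\mathbb R}|h'|\le\Omega\sup_{\mathbb R}|h|$. Apply it repeatedly. □

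We use two more standard facts. By Markov's polynomial inequality, $\|f'\|_\infty\le k^2\|f\|_\infty$ on $[-1,1]$ if $f$ has degree at most $k$ [20]. An $N\times d$ matrix of independent random signs with $N\ge d$ has norm at most $C\sqrt N$ with probability at least $1-2e^{-N}$ [22, Theorem 4.4.5].

## 4 Heterogeneity Estimation

---
**Algorithm 1:** Estimation with pseudo-outcome polynomials

**Input:** A matrix $\mathbf H\in\mathbb R^{n\times n}$ (by default $\mathbf P$), a budget $m$, and entire functions $f_1,\dots,f_n$ that are real on $\mathbb R$.

1. Enroll each unit independently with probability $\alpha=m/n$. Assign enrolled units to arms by independent fair coins.
2. Set $w_j=2y_j^{(1)}/\alpha$ for treated units, $w_j=-2y_j^{(0)}/\alpha$ for control units, and $w_j=0$ for the rest.
3. For every $i\in[n]$, set $U_i=\sum_{k\ge0}f_i^{(k)}(0)\,e_k(H_{i1}w_1,\dots,H_{in}w_n)$.
4. Return $\frac1n\sum_iU_i$.

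---

If $S$ is the enrolled set, the sum in Step 3 stops at $k=|S|$. Given $\mathbf H$ and the derivatives, this step takes $O(n|S|^2)$ arithmetic operations.

Put $b=2B$. The $w_j$ are independent, with $\mathbb Ew_j=t_j$, $|t_j|\le b$ and $\operatorname{Var}w_j\le b^2/\alpha$.

### 4.1 Pseudo-Outcome Polynomials

**Lemma 7** (Bias and variance). *Suppose $\|\mathbf H\|\le1$ and the rows of $\mathbf H$ satisfy $\|\mathbf h_i\|^2\le\ell_i$. In this lemma let $\mathbf g=\mathbf H\mathbf t$. Suppose that, for some $\Omega_i>0$,*
$$|f_i^{(s)}(g_i)|\le M\Omega_i^{s-1}\quad(s\ge1),\qquad b^2\Omega_i^2\ell_i\le\rho\le\tfrac14.$$
*Let $k\le\infty$ bound the degrees of the $f_i$. Then*
$$|\mathbb EU_i-f_i(g_i)|\le2Mb^2\Omega_i\ell_i,\qquad
\operatorname{Var}\Big(\frac1n\sum_iU_i\Big)\le\frac{7M^2b^2}{m}\sum_{r=1}^k\frac{(4\rho/\alpha)^{r-1}}{r!}.$$

*Proof.* Dividing the outcomes by $b$ and replacing $f_i(x)$ by $f_i(bx)$ leaves $U_i$ unchanged and multiplies $M$ and $\Omega_i$ by $b$. So assume $b=1$.

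For a power series $F(\omega)=\sum_sa_s\omega^s$, define
$$\|F\|_i=\sum_s|a_s|\Omega_i^s,\qquad \Lambda_i(F)=\sum_sa_sf_i^{(s)}(g_i).$$
The norm is submultiplicative. If $F$ has no constant term, then $|\Lambda_i(F)|\le M\|F\|_i/\Omega_i$. Taylor's formula gives $\Lambda_i(\omega^se^{-g_i\omega})=f_i^{(s)}(0)$.

Write $\tau_{ij}=H_{ij}t_j$ and $\xi_j=w_j-t_j$, and let $R_i(\omega)=\prod_j(1+\tau_{ij}\omega)e^{-\tau_{ij}\omega}$. Since $g_i=\sum_j\tau_{ij}$,
$$U_i=\Lambda_i\Big(e^{-g_i\omega}\prod_j(1+H_{ij}w_j\omega)\Big)
=\Lambda_i\Big(R_i\prod_j\Big(1+\xi_j\frac{H_{ij}\omega}{1+\tau_{ij}\omega}\Big)\Big).\tag{1}$$
The geometric series here converge in norm because $|\tau_{ij}|\Omega_i\le1/2$.

*Bias.* We have $(1+x)e^{-x}=1-\sum_{s\ge2}(s-1)(-x)^s/s!$ and $\sum_{s\ge2}(s-1)/s!=1$. Hence
$$\|R_i\|_i\le\prod_j(1+\tau_{ij}^2\Omega_i^2)\le e^{\Omega_i^2\ell_i}\le e^{1/4}.$$
The constant term of $R_i$ is 1, so $\|R_i-1\|_i\le2\Omega_i^2\ell_i$. By (1), $\mathbb EU_i-f_i(g_i)=\Lambda_i(R_i-1)$, and the bias bound follows.

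*Variance.* For $r\ge1$ and every $\mathbf j\in[n]^r$, including tuples with repetitions, put
$$c_i(\mathbf j)=\Lambda_i\Big(R_i\prod_{l=1}^r\frac{H_{ij_l}\omega}{1+\tau_{ij_l}\omega}\Big),\qquad T_r(\mathbf j)=\frac1n\sum_ic_i(\mathbf j).$$
For later use we record that
$$|c_i(\mathbf j)|\le e^{1/4}M\,2^r\Omega_i^{r-1}\prod_l|H_{ij_l}|.\tag{2}$$
Products of the $\xi_j$ over distinct sets are orthogonal. So (1) gives
$$\operatorname{Var}\Big(\frac1n\sum_iU_i\Big)\le\sum_{r\ge1}\frac{\|T_r\|_F^2}{r!\,\alpha^r}.\tag{3}$$

Expanding the denominators writes $T_r$ as a sum over $\mathbf q\in\{0,1,\dots\}^r$. With $s=r+\sum_lq_l$, the term indexed by $\mathbf q$ is
$$\prod_l(-t_{j_l})^{q_l}\cdot\frac1n\sum_i\Lambda_i(\omega^sR_i)\prod_lH_{ij_l}^{q_l+1}.$$
The first product has modulus at most 1. The rest is a subarray of the tensor $\frac1n\sum_i\Lambda_i(\omega^sR_i)\mathbf h_i^{\otimes s}$.

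Flatten this tensor as $\frac1n\mathbf H^\top\mathbf W$, where row $i$ of $\mathbf W$ is $\Lambda_i(\omega^sR_i)\mathbf h_i^{\otimes(s-1)}$. Every row of $\mathbf W$ has norm at most $e^{1/4}M\rho^{(s-1)/2}$. Since $\|\mathbf H\|\le1$, the tensor has norm at most $e^{1/4}M\rho^{(s-1)/2}/\sqrt n$. Summing over $\mathbf q$,
$$\|T_r\|_F\le\frac{e^{1/4}M\rho^{(r-1)/2}}{\sqrt n\,(1-\sqrt\rho)^r}\le\frac{e^{1/4}M\,2^r\rho^{(r-1)/2}}{\sqrt n}.$$
Also $T_r=0$ for $r>k$. Substitute into (3) and use $4e^{1/2}<7$. □

### 4.2 Arbitrary Populations

*Proof of Theorem 1(a).* Rescale so that $b=1$. Run Algorithm 1 with
$$\rho=\min\Big\{\frac14,\frac{\alpha\log d}8\Big\},\qquad\Omega_i=\sqrt{\rho/\ell_i},\qquad f_i=\varphi_{\Omega_i}.\tag{4}$$
If $\ell_i=0$, then $g_i=0$. For these units we take $f_i\equiv\varphi(0)$ and read $1/\Omega_i$ as 0 below. We have
$$\frac1n\sum_i\Omega_i^{-2}=\frac d{n\rho}\le8\epsilon_m^2,\tag{5}$$
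and $\Omega_i\ell_i\le1/\Omega_i$. Lemmas 6 and 7, with $4\rho/\alpha\le\frac12\log d$, give
$$|\mathbb E\widehat\Psi_\varphi-\Psi_\varphi|\le C\epsilon_m,\qquad\operatorname{Var}\widehat\Psi_\varphi\le\frac{7\sqrt d}m\le7\epsilon_m^2.\tag{6}$$
□

### 4.3 Bounded Fit

*Proof of Theorem 3.* Let $f$ be a best polynomial approximation to $\varphi$ of degree at most $k$, so that $\|f\|_\infty\le2\|\varphi\|_\infty$. Take $f_i=f$ if $\ell_i\le d/(\eta n)$, and $f_i=0$ otherwise. At most $\eta n$ units are of the second kind. Therefore $\frac1n\sum_if_i(g_i)$ is within $E_k(\varphi)+\eta\|\varphi\|_\infty$ of $\Psi_\varphi$.

By Markov's polynomial inequality, Lemma 7 applies with $M=2k^2\|\varphi\|_\infty$ and $\rho=A\eta d/(4n)\le1/4$. Here $\Omega_i=k^2$ for units of the first kind, and $\Omega_i$ is taken sufficiently small for the others.

The average bias is at most $16B^2k^4\|\varphi\|_\infty d/n\le\eta\|\varphi\|_\infty$. With $m=Ad^{1-1/k}$ we have $4\rho/\alpha\le d^{1/k}$. So the variance is at most
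$$7(e-1)M^2b^2\,d^{1-1/k}/m=7(e-1)\eta^2\|\varphi\|_\infty^2\le16\eta^2\|\varphi\|_\infty^2.$$
Add the approximation error, the bias and the standard deviation. □

## 5 Lower Bounds for Adaptive Experiments

### 5.1 The Hard Population

Write $n=n_0d+N$ and let $\delta>0$. Let $\mathbf Z$ have independent uniform rows $\mathbf z_1,\dots,\mathbf z_N\in\{\pm1\}^d$. Given $\boldsymbol\theta\in\mathbb R^d$ and a link function $\chi:\mathbb R\to[-1,1]$, we define two kinds of units.

- For each $i\in[d]$, there are $n_0$ *silent* units with covariates $\sqrt{N/n_0}\,\mathbf e_i$ and both outcomes zero.
- For each $j\in[N]$, there is a *probe* with covariates $\delta\mathbf z_j$, control outcome 0 and treated outcome $B\sigma_j$. Given $\mathbf Z$ and $\boldsymbol\theta$, the signs $\sigma_j$ are independent with means $\mu_j=\chi(\langle\mathbf z_j,\boldsymbol\theta\rangle/\sqrt d)$.

The algorithm knows $\mathbf Z$. A test that observes at most $m$ units is thus a mixture of depth-$m$ decision trees on the signs $\sigma_j$.

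Put
$$\boldsymbol\Sigma=\frac{\mathbf Z^\top\mathbf Z}N,\qquad\mathbf u=\frac1N\sum_j\sigma_j\mathbf z_j,\qquad\widetilde{\mathbf u}=(\mathbf I+\delta^2\boldsymbol\Sigma)^{-1}\mathbf u.$$
The least squares coefficient vector is $B\delta\widetilde{\mathbf u}$. The fitted effects are therefore
$$B\delta\sqrt{\frac N{n_0d}}\cdot\sqrt d\,\widetilde u_i\ \ \text{(silent units)},\qquad B\delta^2\langle\mathbf z_j,\widetilde{\mathbf u}\rangle\ \ \text{(probes)}.\tag{7}$$
For fixed $\boldsymbol\theta$, the vector $\mathbf u$ is an average of $N$ i.i.d. sign vectors. Let $Y=\langle\mathbf z_1,\boldsymbol\theta\rangle/\sqrt d$. Since $\mathbb E[Y\mathbf z_1]=\boldsymbol\theta/\sqrt d$, Bessel's inequality gives
$$\mathbb E\big\|\mathbf u-\boldsymbol\theta/\sqrt d\big\|^2\le\frac dN+\mathbb E(\chi(Y)-Y)^2.\tag{8}$$

The *advantage* of a test between two priors on $\boldsymbol\theta$ is the absolute difference of its acceptance probabilities.

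### 5.2 Arbitrary Populations

Let $\chi=\sin$. Let $\nu_\pm$ have densities $\kappa(u)(1\pm\cos2u)$, which integrate to 1 because $\widehat\kappa(2)=0$. Both laws are symmetric and have finite variance. Their means of $u_+$ differ, because the identity $|u|=\frac2\pi\int_0^\infty(1-\cos\omega u)\omega^{-2}d\omega$ gives
$$\int|u|\kappa(u)\cos2u\,du=-\frac1\pi\int_1^3\frac{\widehat\kappa(\omega-2)}{\omega^2}\,d\omega<0.$$

**Lemma 8.** *Let $\boldsymbol\theta=a\boldsymbol\zeta$ with $\boldsymbol\zeta\sim\nu_\pm^{\otimes d}$ and $0<a^2\le d/(4m\log d)$. For every $\mathbf Z$, every depth-$m$ decision tree has advantage at most $C/d$.*

*Proof.* Fix all coordinates of $\boldsymbol\theta$ but one. Let $F$ be the acceptance probability as a function of the remaining coordinate. It is a sum, over accepting leaves, of products of factors $(1\pm\sin(\langle\mathbf z_j,\boldsymbol\theta\rangle/\sqrt d))/2$. In particular, $F$ is entire.

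For real $x$ and $y$, we have $|1\pm\sin(x+\mathrm iy)|=\cosh y\pm\sin x$. All entries of $\mathbf Z$ have modulus 1, so induction on the depth gives
$$|F(x+\mathrm iy)|\le\cosh(y/\sqrt d)^m\le e^{my^2/(2d)}.$$

Changing the law of this coordinate changes the acceptance probability by $2\operatorname{Re}\int F(au)\kappa(u)e^{2\mathrm iu}du$. Move the contour to $\operatorname{Im}u=y$, where $y=d/(ma^2)\ge4\log d$. This is allowed because $|\kappa(u)|\le Ce^{|\operatorname{Im}u|}/|u|^4$. The integral then has modulus at most
$$C\exp\Big(y-2y+\frac{ma^2y^2}{2d}\Big)=Ce^{-y/2}\le Cd^{-2}.$$
Now change the $d$ coordinates one at a time. □

*Proof of Theorem 2.* Take $n_0=\lfloor n/(2d)\rfloor$, so that $n/2\le N\le3n/4$. Let $\delta\le1/2$ be a small constant, and put
$$m'=\lceil10m\rceil,\qquad a=\delta\min\Big\{1,\sqrt{\frac d{m'\log d}}\Big\}.$$
If the constant in the hypothesis on $n$ is large enough, then $d/N\le\delta^2a^2$. Moreover,
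$$\mathbb E(\sin Y-Y)^2\le\mathbb EY^6/36\le(\|\boldsymbol\theta\|^2/d)^3.$$
Apply (8), Markov's inequality and the law of large numbers. For large $d$, under either prior, the following hold together with probability at least $0.99$:
$$\|\boldsymbol\theta\|=O(a\sqrt d),\quad\|\boldsymbol\Sigma\|=O(1),\quad\Big\|\mathbf u-\frac{\boldsymbol\theta}{\sqrt d}\Big\|=O(\delta a),\quad\Big|\frac1d\sum_i(\zeta_i)_+-\int u_+\,d\nu_\pm\Big|\le\delta.$$
The implied constants do not depend on $\delta$. By averaging, we can fix $\mathbf Z$ so that this event has probability at least $0.98$ under each prior.

On this event, $\|\widetilde{\mathbf u}-\boldsymbol\theta/\sqrt d\|=O(\delta a)$. By (7), the probes contribute $O(B\delta^2a)$ to $\Psi_{u_+}$, and
$$\Psi_{u_+}=B\delta a\,\frac{\sqrt{Nn_0d}}n\Big(\int u_+\,d\nu_\pm+O(\delta)\Big).$$
Fix $\delta$ small enough that these two ranges are separated by a gap $G\ge cBa$.

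Suppose an algorithm with budget $m$ always has expected error at most $G/20$. Threshold its output at the middle of the gap, and abort if it needs more than $m'$ observations. Under each prior, the resulting test errs with probability at most $0.02+0.1+0.1$. For large $d$ this contradicts Lemma 8. □

### 5.3 Bounded Fit

Now let $\chi$ clip its argument to $[-1/2,1/2]$, and put $a=1/\log d$.

**Lemma 9.** *Fix $k$ and $p$, and let $d^3\le N\le d^p$. Let $\pi_0,\pi_1$ be laws on $[-a,a]$ whose first $k$ moments agree. Suppose $m^{k+1}\log d=o(d^k)$. With probability $1-o(1)$ over $\mathbf Z$, the largest advantage of a depth-$m$ decision tree between $\pi_0^{\otimes d}$ and $\pi_1^{\otimes d}$ is $o(1)$.*

*Proof.* We may assume the tree always queries exactly $m$ distinct probes. Let $F(\boldsymbol\theta)$ be its acceptance probability. Put $\Delta=\pi_1-\pi_0$ and $\pi_s=\pi_0+s\Delta$. Differentiating in $s$ shows that the advantage is at most
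$$\int_0^1\mathbb E_{\boldsymbol\theta\sim\pi_s^{\otimes d}}|D(\boldsymbol\theta)|\,ds,\qquad D(\boldsymbol\theta)=\sum_{i=1}^d\int F(\boldsymbol\theta^{i\leftarrow u})\,\Delta(du).\tag{9}$$
Here $\boldsymbol\theta^{i\leftarrow u}$ is $\boldsymbol\theta$ with coordinate $i$ replaced by $u$. Always $|D|\le d$.

*Step 1: a property of all transcripts.* Fix $\boldsymbol\theta\in[-a,a]^d$. A transcript consists of distinct indices $j_1,\dots,j_m$ and answers $o_1,\dots,o_m\in\{\pm1\}$. For a transcript, define
$$\varepsilon_l=\frac{o_l}{1+o_l\mu_{j_l}},\qquad L_{i,l}(u)=\prod_{l'\le l}\Big(1+\varepsilon_{l'}z_{j_{l'},i}\frac{u-\theta_i}{\sqrt d}\Big),\qquad v_{l,i}=\int L_{i,l}(u)\frac{u-\theta_i}{\sqrt d}\,\Delta(du).$$
Let $Q_l=\langle\mathbf z_{j_l},\mathbf v_{l-1}\rangle/\|\mathbf v_{l-1}\|$, with $Q_l=0$ if $\mathbf v_{l-1}=0$.

Hold the transcript fixed and let $\mathbf Z$ be random. The vector $\mathbf v_{l-1}$ depends only on rows $j_1,\dots,j_{l-1}$. Given those rows, $Q_l$ is a Rademacher sum of variance at most 1, so the conditional mean of $e^{Q_l^2/4}$ is at most $\sqrt2$. Hence $\mathbb E\exp(\frac14\sum_lQ_l^2)\le2^{m/2}$. There are at most $(2N)^m$ transcripts. With probability at least $1-1/N$, all of them satisfy
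$$\sum_{l=1}^mQ_l^2\le8m\log(4N).\tag{10}$$

Call $(\mathbf Z,\boldsymbol\theta)$ *good* if (10) holds for all transcripts and $|\langle\mathbf z_j,\boldsymbol\theta\rangle|\le\sqrt d/4$ for all $j$. This property does not depend on the tree. By Hoeffding's inequality, for each $\boldsymbol\theta$ it fails with probability at most
$$1/N+2Ne^{-1/(32a^2)}=O(d^{-3}).$$
By Markov's inequality, with probability $1-o(1)$ over $\mathbf Z$, the bad pairs contribute at most $1/d$ to (9), simultaneously for all trees.

*Step 2: the martingale.* Fix a good pair and any tree, and run the tree under $\boldsymbol\theta$. For large $d$, changing one coordinate within $[-a,a]$ never activates the clipping. So $L_{i,m}(u)$ is the likelihood ratio of the transcript under $\boldsymbol\theta^{i\leftarrow u}$ against $\boldsymbol\theta$. It follows that
$$D(\boldsymbol\theta)=\mathbb E[\mathbf 1_{\mathrm{accept}}G_m],\qquad G_l=\sum_i\int L_{i,l}(u)\,\Delta(du).$$
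We have $G_0=0$ and $G_l-G_{l-1}=\varepsilon_l\langle\mathbf z_{j_l},\mathbf v_{l-1}\rangle$. Each $\varepsilon_l$ has conditional mean zero and $|\varepsilon_l|\le2$. Thus $G_l$ and $\mathbf v_l$ are martingales. By (10) and Doob's inequality,
$$\mathbb EG_m^2\le32m\log(4N)\,\mathbb E\max_l\|\mathbf v_l\|^2\le128m\log(4N)\,\mathbb E\|\mathbf v_m\|^2.\tag{11}$$

*Step 3: matching moments.* For complex $u$,
$$\mathbb E|L_{i,m}(u)|^2\le(1+4|u-\theta_i|^2/d)^m.$$
Write $L_{i,m}(u)=\sum_r\beta_r(u-\theta_i)^r$. Parseval's identity on the circle $|u-\theta_i|=\sqrt{d/m}$ gives $\mathbb E\beta_r^2\le e^4(m/d)^r$.

The measure $\Delta$ annihilates $(u-\theta_i)^{r+1}$ for $r<k$. For the other $r$, the integral has modulus at most $2^{r+2}$. Since $m\le d/16$ for large $d$,
$$(\mathbb Ev_{m,i}^2)^{1/2}\le\frac{e^2}{\sqrt d}\sum_{r\ge k}2^{r+2}\Big(\frac md\Big)^{r/2}=O_k\Big(\frac1{\sqrt d}\Big(\frac md\Big)^{k/2}\Big).$$
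By (11), $D(\boldsymbol\theta)^2=O_k(m^{k+1}d^{-k}\log N)=o(1)$, uniformly over trees and good pairs. Now apply (9). □

*Proof of Theorem 4.* For the upper bound, apply Theorem 3 with $\eta=1/\log d$. Then $A=d^{o(1)}$, so its conditions hold and its budget is below $d^\gamma$ for large $d$.

For the lower bound, assume $E_k(\varphi)>0$. By the Hahn–Banach and Riesz theorems, there is a signed measure on $[-1,1]$ of total variation 1 that annihilates polynomials of degree at most $k$ and integrates $\varphi$ to $E_k(\varphi)$. Doubling its positive and negative parts gives probability laws $\nu_1,\nu_0$ with equal first $k$ moments and
$$\int\varphi\,d(\nu_1-\nu_0)=2E_k(\varphi).$$
This is the duality used in [10, 11].

Let $\boldsymbol\theta=a\boldsymbol\zeta$ with $\boldsymbol\zeta\sim\nu_h^{\otimes d}$, for $h\in\{0,1\}$. Fix $\eta\in(0,1)$ and take
$$n_0=\Big\lfloor\frac nd\Big(1-\frac1{\log d}\Big)\Big\rfloor,\qquad\delta=\frac{1-\eta}{Ba}\sqrt{\frac{n_0d}N}.$$
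Then $N\sim n/\log d$ and $B\delta^2\le\log^3d/B=o(1)$.

The clipping term in (8) is smaller than every power of $1/d$, and $\mathbb E\|\boldsymbol\Sigma-\mathbf I\|_F^2\le d^2/N$. So, with probability $1-o(1)$,
$$\Big\|\widetilde{\mathbf u}-\frac{\boldsymbol\theta}{(1+\delta^2)\sqrt d}\Big\|\le d^{-3/4},\qquad\max_j|\langle\mathbf z_j,\boldsymbol\theta\rangle|\le\frac{\sqrt d}4.$$
By (7), the fitted effects are then $(1-\eta)\zeta_i+o(1)$ on silent units and $o(1)$ on probes, uniformly. Probes form a vanishing fraction of the population. Hence, with probability $1-o(1)$,
$$\|\mathbf g\|_\infty\le1,\qquad\Psi_\varphi=J_h+o(1),\qquad\text{where }J_h=\int\varphi((1-\eta)u)\,\nu_h(du).$$

Fix $\mathbf Z$ for which these statements hold with conditional probability $1-o(1)$ under both priors, and for which Lemma 9 holds at depth $m'=\lceil d^\gamma\log d\rceil$. The lemma applies because $\gamma<k/(k+1)$.

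Take any algorithm with budget $d^\gamma$, and clip its output to $[-\|\varphi\|_\infty,\|\varphi\|_\infty]$. Stopping it after $m'$ observations changes its output with probability $o(1)$. Its output laws under the two priors are therefore within $o(1)$ in total variation. Since $|\widehat\Psi-J_0|+|\widehat\Psi-J_1|\ge|J_1-J_0|$, its worst-case risk is at least $|J_1-J_0|/2-o(1)$. Letting $\eta\to0$ gives $E_k(\varphi)$. □

## 6 Conclusion

The distribution of fitted treatment effects can be estimated in every large finite population from fewer subjects than covariates. We determined the worst-case rate without assumptions on the fit, and the exact limiting risk when the fit is bounded.

The proofs of Theorem 1(a), 1(b) and Theorem 3 use only that $\mathbf P$ is a contraction with $\|\mathbf P\|_F^2\le d$. They therefore also cover ridge and kernel ridge fits, with $\ell_i$ the squared row norms of the smoother and $d\ge2$ a bound on its effective dimension.

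The results have limitations. The saving in Theorem 1 is logarithmic, and we have not optimized constants. The estimator of Theorem 5 integrates over the covariate law, and we make no claim about its running time. Finally, our hard populations have nonlinear effects. Whether adaptive selection of subjects can beat Theorem 3 for every $\mathbf X$ when the effects are exactly linear remains open.

## A The Effect Distribution and Policy Values

As in Section 4.2, we take $b=1$. If $\epsilon_m\ge1$, the point mass at zero and the estimate $\widehat V_\psi=0$ suffice. So assume $\epsilon:=\epsilon_m<1$, which implies $m>d/\log d$.

*Proof of Theorem 1(b).* Let $J=\lceil\epsilon^{-2}\rceil$ and $\Gamma=\{j\epsilon:j\in\mathbb Z,\ |j|\le J\}$. Let $\mathcal L$ consist of the 1-Lipschitz functions that vanish at zero, are linear between consecutive points of $\Gamma$, and are constant beyond its endpoints. Every member of $\mathcal L$ is a combination, with coefficients in $[-1,1]$, of $2J$ fixed 1-Lipschitz ramp functions.

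The estimator $\widehat\Psi_\varphi$ is linear in $\varphi$. Apply the bias bound in (6) to $\varphi$, and the variance bound to each ramp. This gives
$$\mathbb E\sup_{\varphi\in\mathcal L}|\widehat\Psi_\varphi-\Psi_\varphi|\le C\epsilon+2J\sqrt{7\sqrt d/m}\le C\epsilon\Big(1+\frac{m\log^{3/2}d}{d^{5/4}}\Big)\le C\epsilon,$$
where the last step uses $m\le d^{6/5}$.

Let $\widehat\nu$ minimize $\sup_{\varphi\in\mathcal L}|\widehat\Psi_\varphi-\int\varphi\,d\nu|$ over probability laws $\nu$ on $\Gamma$. This is a linear program. Since $\frac1n\sum_ig_i^2\le1$, clipping and rounding the $g_i$ gives a law $\nu'$ on $\Gamma$ with $W_1(\nu',\nu_{\mathbf g})\le2\epsilon$. Between laws on $\Gamma$, the distance $W_1$ is the largest difference of integrals over $\mathcal L$. Therefore
$$W_1(\widehat\nu,\nu')\le2\sup_{\varphi\in\mathcal L}|\widehat\Psi_\varphi-\Psi_\varphi|+4\epsilon,$$
and the triangle inequality finishes the proof. □

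*Proof of Theorem 1(c).* After rescaling, $\psi$ is $M$-Lipschitz with $M=2BL\ge2$. We must show that the mean squared error is $O(M^2\epsilon^2)$.

Take $\mathbf H=\mathbf P-\operatorname{diag}(\mathbf P)$. Both terms lie between $\mathbf 0$ and $\mathbf I$ in the semidefinite order, so $\|\mathbf H\|\le1$. Also $\|\mathbf h_i\|^2\le\ell_i$. Compute $U_i$ with the parameters (4) and $f_i=\psi_{\Omega_i}$, and return
$$\widehat V_\psi=\frac1n\sum_iw_iU_i=\frac1n\sum_it_iU_i+\frac1n\sum_i\xi_iU_i.$$

Apply Lemma 7 to the functions $t_if_i$. As in (6), the first sum estimates $\frac1n\sum_it_i\psi((\mathbf H\mathbf t)_i)$ with mean squared error $O(M^2\epsilon^2)$. This quantity is within $Md/n\le M\epsilon$ of $V_\psi$.

For the second sum, (1) gives $U_i=\sum_{T\not\ni i}c_i(T)\prod_{j\in T}\xi_j$, where $|c_i(\emptyset)|=|\mathbb EU_i|\le1+M$. A given product of $r+1$ distinct variables arises in $\sum_i\xi_iU_i$ from at most $r+1$ values of $i$. Put $\lambda=4\rho/\alpha\le\frac12\log d$. Orthogonality, Cauchy–Schwarz, (2) and (5) give
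$$\begin{aligned}
\mathbb E\Big(\frac1n\sum_i\xi_iU_i\Big)^2
&\le\frac1{n^2}\sum_i\sum_{r\ge0}\frac{r+1}{\alpha^{r+1}}\sum_{|T|=r}c_i(T)^2\\
&\le\frac{CM^2}m\Big(1+\frac1n\sum_i\Omega_i^{-2}\sum_{r\ge1}\frac{(r+1)\lambda^r}{r!}\Big)
\le\frac{CM^2}m\big(1+\epsilon^2\sqrt d\log d\big).
\end{aligned}$$
This is $O(M^2\epsilon^2)$, because $1/m\le\epsilon^2$ and $m>d/\log d$. □

## B Covariates with a Known Distribution

*Proof of Theorem 5.* Assume $\varphi(0)=0$. Put $b=2B$, $\Omega=\sqrt{m/K}/b$ and $f=\varphi_\Omega$. Enroll a Poisson number of subjects with mean $m$, and assign arms by fair coins. Let $v_j=2y_j^{(1)}$ for treated subjects and $v_j=-2y_j^{(0)}$ for controls. Define
$$a_j(\mathbf x)=\frac{v_j\langle\mathbf x,\mathbf x_j\rangle}m,\qquad U(\mathbf x)=\sum_{k\ge0}f^{(k)}(0)\,e_k\big((a_j(\mathbf x))_j\big),\qquad\widehat\Psi=\mathbb E_{\mathbf x}[I(\mathbf x)U(\mathbf x)].$$
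Here $I$ is the indicator of the ball of radius $b\Omega\sqrt d$. On that ball, the bound $|U(\mathbf x)|\le|f(0)|+\Omega^{-1}\prod_j(1+\Omega|a_j(\mathbf x)|)$ shows that $U(\mathbf x)$ has uniformly bounded second moment.

Under Poisson sampling, $\mathbb Ee_k=g(\mathbf x)^k/k!$. Hence $\mathbb EU(\mathbf x)=f(g(\mathbf x))$. Since $\mathbb Eg^2\le b^2$ and $\mathbb E\|\mathbf x\|^2=d$, Cauchy–Schwarz gives $\mathbb E[|g|(1-I)]\le1/\Omega$. By Lemma 6, the bias is at most $C/\Omega$.

For a square-integrable function $F$ of a Poisson process with intensity measure $\lambda$, Last and Penrose [23] prove that
$$\operatorname{Var}F=\sum_{r\ge1}\frac1{r!}\int(\mathbb ED_{p_1}\cdots D_{p_r}F)^2\,d\lambda^{\otimes r},$$
where $D_pF$ is the change in $F$ when the point $p$ is added. For points $p_l=(\mathbf x_l,v_l)$, the computation of the mean also gives
$$\mathbb ED_{p_1}\cdots D_{p_r}U(\mathbf x)=f^{(r)}(g(\mathbf x))\prod_{l=1}^r\frac{v_l\langle\mathbf x,\mathbf x_l\rangle}m.$$
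Bound each $v_l^2$ by $b^2$, expand the square, and use $\mathbb E\,\mathbf x_l\mathbf x_l^\top=\mathbf I$ and $|f^{(r)}|\le\Omega^{r-1}$. We obtain
$$\operatorname{Var}\widehat\Psi\le\sum_{r\ge1}\frac{b^{2r}\Omega^{2r-2}}{r!\,m^r}\,\mathbb E|\langle\mathbf x,\mathbf x'\rangle|^r=\Omega^{-2}\big(\mathbb Ee^{|\langle\mathbf x,\mathbf x'\rangle|/K}-1\big)\le\Omega^{-2}.$$
The root mean squared error is thus at most $C/\Omega=2CB\sqrt{K/m}$.

For the last claim, let $\mathbf G$ be a standard Gaussian vector. Applying the sub-Gaussian bound twice gives, for $\sigma^4s^2<1$,
$$\mathbb Ee^{s\langle\mathbf x,\mathbf x'\rangle}\le\mathbb Ee^{\sigma^2s^2\|\mathbf x\|^2/2}=\mathbb Ee^{\sigma s\langle\mathbf x,\mathbf G\rangle}\le(1-\sigma^4s^2)^{-d/2}.$$
At $s=\pm1/(2\sigma^2\sqrt d)$ the right side is below 2, so $\mathbb Ee^{|s\langle\mathbf x,\mathbf x'\rangle|}\le4$. Jensen's inequality now shows that $K=4\sigma^2\sqrt d$ is admissible. □
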